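# Limits of averaging and reweighting the units in a nonparametric regression model with repeated measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function is estimated in the supremum norm from $m$ curves observed at the same $n$ points. The errors have bounded variances, are arbitrarily dependent within a curve, and are ρ-mixing across curves with $\rho(t)=O(1/t)$. For Lipschitz functions and designs of mesh $O(1/n)$, the best worst-case rate of a curve fitted through the sample means is $n^{-1}+m^{-1/3}$. We prove that data-dependent trimming or reweighting of whole curves improves this to exactly $n^{-1}+m^{-2/5}$, if either the weights are $O(1/m)$ or the fit is scale equivariant. A block-trimmed wavelet estimator attains this rate. We also give exponents for $p\ge2$ moments and Lipschitz order $\gamma\le1$, which are exact whenever they are below $1/2$.

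Examples with independent curves show that the strong uniform rate $m^{-d}$, $d<1/2$, stated by Zhou, Lin and Yin fails for $d>1/3$, and that no reweighting restores it for $d>2/5$. The obstacle is geometric. For $m$ i.i.d. vectors in $\mathbb R^N$, $N\le m^2$, with coordinate variances at most one, the worst-case maximum-norm distance from the mean to the convex hull of the sample has order $N^{1/4}m^{-1/2}$.

**Keywords:** repeated measurements; wavelet; ρ-mixing; lower bound; trimmed mean; convex hull

## 1 Introduction

Let $m$ experimental units be measured at common points $0\le x_1\le\cdots\le x_n\le1$, so that

$$Y^{(j)}(x_i)=g(x_i)+e^{(j)}(x_i),\qquad 1\le j\le m,\ 1\le i\le n, \tag{1.1}$$

where $g$ is unknown and the error curves $e^{(j)}(\cdot)$ have mean zero.

Kernel estimation in this model was studied by Hart and Wehrly [1] for uncorrelated units, and local averaging by Fraiman and Iribarren [2] for weakly dependent units. For independent curves, see Cai and Yuan [3] on optimal $L^2$ rates, and Li and Hsing [4] and Berger *et al.* [5] on uniform rates. The last two papers assume moments of the supremum or of the Hölder constant of the random curve.

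Zhou, Lin and Yin [6] work with much less. They assume bounded pointwise variances and φ-mixing or ρ-mixing units, and leave the dependence within a unit free. They apply the wavelet smoother of Antoniadis *et al.* [7] to the sample means. Their Theorem 2.4 states a strong uniform rate that may be as fast as $m^{-d}$ for any $d<1/2$.

We determine how much of this range can be reached by estimators of the same kind, which first average the units and then fit a curve. Both steps invite improvement. Nonlinear wavelet fits are proposed in [6] for further study. The average could be replaced by a functional trimmed mean (Fraiman and Muniz [8]), a spatial median (Gervini [9]) or a geometric median of means (Minsker [10]). Each of these is an average of whole curves with data-dependent weights.

Take Lipschitz $g$ and two moments. We show that no function of the sample means has a worst-case exponent above $1/3$. With data-dependent weights the exact exponent is $2/5$, provided that the weights are $O(1/m)$ or the fit is scale equivariant. Up to a logarithm, the same barrier holds in dense designs for wavelet thresholding with arbitrary weights and thresholds, chosen separately at each level.

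The poor behavior of the sample mean in the maximum norm is known; see Ke *et al.* [11] for a lower bound, and Basu and Kuchibhotla [12] and Chang [13] for worst-case maximal inequalities. The exponent $1/3$ reflects this phenomenon and serves here as a benchmark. It is also known that, for i.i.d. data, a robust estimator applied to each coordinate separately loses only a logarithm; see Lugosi and Mendelson [14]. Our main contribution concerns the reweighted averages that lie between these two methods.

The closest idea comes from cellwise contamination. Alqallaf *et al.* [15] and Raymaekers and Rousseeuw [16] showed that outliers scattered over different coordinates cause methods that treat observations as a whole to break down early. Our example also uses scattered spikes, but it has no contamination and obeys a moment bound. Chen and Cherapanamjeri [17] gave lower bounds for affine equivariant estimators in the Mahalanobis norm, and Hayakawa *et al.* [18] related membership in the convex hull of a sample to Tukey depth. To our knowledge, the order $N^{1/4}m^{-1/2}$ in Theorem 2.4 below and the resulting rates for reweighted curves are new. Controlling an observation through its norm, as our upper bound does, is a standard device; see Catoni and Giulini [19].

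We use mixing coefficients of whole curves. Thus $\rho(t)$ is the supremum, over $i\ge1$, of $|\operatorname{corr}(\xi,\eta)|$ for square integrable functions $\xi$ of $\{e^{(j)}(\cdot):j\le i\}$ and $\eta$ of $\{e^{(j)}(\cdot):j\ge i+t\}$. The coefficient $\varphi(t)$ is the corresponding supremum of $|P(B\mid A)-P(B)|$. One always has $\rho(t)\le2\varphi^{1/2}(t)$; see Bradley [20].

Section 2 defines the estimators and states the theorems. Section 3 proves them, and Section 4 discusses their scope.

## 2 Estimators and main results

Fix $p\ge2$ and $0<\gamma\le1$. We write $\|f\|_\infty$ for the supremum norm on $[0,1]$, $|z|_\infty$ for the maximum norm of a vector, and $\|\xi\|_u=(E|\xi|^u)^{1/u}$. The assumptions are the following.

- B1. $g\in\mathcal G=\{f:\|f\|_\infty\le1,\ |f(x)-f(y)|\le|x-y|^\gamma\text{ for all }x,y\}$.
- B2. $Ee^{(j)}(x)=0$ and $E|e^{(j)}(x)|^p\le1$ for all $j$ and $x$.
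- B3. $\rho(t)\le D/t$ for all $t\ge1$.
- B4. $\phi$ is a Lipschitz orthonormal scaling function with $\int\phi=1$, and $\psi$ is its Lipschitz wavelet. Both are supported in $[0,R]$.
- B5. There is a partition $0=s_0\le\cdots\le s_n=1$ with $x_i\in A_i=[s_{i-1},s_i]$ and $s_i-s_{i-1}\le C_0/n$.

**Remark 2.1** Since $\rho$ is nonincreasing, (B3) follows from either of the conditions $\sum\rho(t)<\infty$ and $\sum\varphi^{1/2}(t)<\infty$ of [6]. Stationarity is not assumed.

Let $\mathcal W_2=\{w\in\mathbb R^m:\sum_jw_j=1\}$, so that negative weights are allowed, and let $\mathcal W_1=\{(1/m,\ldots,1/m)\}$. Put $Y_w=\sum_jw_jY^{(j)}\in\mathbb R^n$, and write $\bar Y$ when the weights are equal. A *fit* is a nonrandom measurable map $T$ from $\mathbb R^n$ to functions on $[0,1]$. It may depend on $m$, $p$, $\gamma$ and the design. For a fixed $W\ge2$ we consider two classes of estimators.

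- $\mathcal C_1$ consists of all estimators $T(\bar Y)$.
- $\mathcal C_2$ consists of all estimators $T(Y_w)$, with $w\in\mathcal W_2$ a measurable function of all the data, that satisfy at least one of two conditions: (i) $\max_j|w_j|\le W/m$ for all data; (ii) $T(ty)=tT(y)$ for all $t>0$ and $y$.

For $y\in\mathbb R^n$, let $\tilde y$ be the step function equal to $y_i$ on $A_i$, continued by $y_1$ to the left of $0$ and by $y_n$ to the right of $1$. The linear wavelet fit at level $k$ is

$$S_ky(x)=\sum_{-R<l<2^k}\alpha_l(y)\phi(2^kx-l),\qquad \alpha_l(y)=2^k\int\tilde y(s)\phi(2^ks-l)\,ds. \tag{2.1}$$

Apart from the continuation, which corrects the boundary bias, $S_k\bar Y$ is the estimator of [6].

Next we define trimming weights $w^*=w^*(k,b,\lambda)$. Split the units into $K=\lfloor m/b\rfloor$ consecutive blocks $I_1,\ldots,I_K$ with sizes between $b$ and $2b$. Keep block $i$ if

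$$\max_{-R<l<2^k}\Big|\sum_{j\in I_i}\alpha_l(Y^{(j)})\Big|\le\lambda. \tag{2.2}$$

If at least $m/2$ units are kept, $w^*$ is uniform on them. Otherwise it is uniform on all units. The estimator $S_kY_{w^*}$ satisfies both (i) and (ii).

Finally, put $\psi_{kl}(x)=\psi(2^kx-l)$ and $\beta_{kl}(f)=2^k\int f\psi_{kl}$. For $\nu=1,2$ and given data, let $\mathcal S_\nu$ be the set of all functions

$$f_0+\sum_{k\ge0}\sum_l\hat\beta_{kl}\psi_{kl}$$

of the following form. The term $f_0$ is any combination of the $\phi(\cdot-l)$. Each level $k$ has its own $w^{(k)}\in\mathcal W_\nu$ and $t_k\in[0,\infty]$, with only finitely many $t_k$ finite. With $z_{kl}=\beta_{kl}(\tilde Y_{w^{(k)}})$, we require

$$\hat\beta_{kl}=0\ \text{ if }|z_{kl}|\le t_k,\qquad|\hat\beta_{kl}-z_{kl}|\le t_k\ \text{ otherwise}. \tag{2.3}$$

This covers hard and soft thresholding, and every $S_kY_w$ with $w\in\mathcal W_\nu$.

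The two critical exponents are

$$d_1=\frac{\gamma(p-1)}{\gamma p+1},\qquad d_2=\frac{\gamma p(p-1)}{\gamma p^2+p-1}. \tag{2.4}$$

For $p=2$ they are $\gamma/(2\gamma+1)$ and $2\gamma/(4\gamma+1)$. Below, $c$, $C$ and $m_0$ are positive constants depending at most on $p,\gamma,D,W,C_0$, the wavelet and the exponent $d$ under discussion.

**Theorem 2.1** *Let $\nu\in\{1,2\}$ and $m\ge m_0$. For every design and every $\hat g\in\mathcal C_\nu$, there are $g\in\mathcal G$ and i.i.d. error curves satisfying* (B2) *such that*

$$P\big(\|\hat g-g\|_\infty\ge c(n^{-\gamma}+m^{-d_\nu})\big)\ge3/4.$$

**Theorem 2.2** *Assume* (B1)-(B5) *and $m\ge m_0$. In* (a) *and* (b)*, let $0<d<1/2$ and $k=\lceil(d/\gamma)\log_2m\rceil$.*

(a) *If $d\le d_1$, then $E\|S_k\bar Y-g\|_\infty\le C(n^{-\gamma}+m^{-d})$.*

(b) *If $d\le d_2$, $b=\lceil m^{d/(2p)}\rceil$ and $\lambda=m^{1-d}$, then $E\|S_kY_{w^*}-g\|_\infty\le C(n^{-\gamma}+m^{-d})$. Moreover, along any sequence of designs satisfying* (B5)*, with $n=n(m)$,*

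$$\|S_kY_{w^*}-g\|_\infty=O(n^{-\gamma}+m^{-d})\quad a.s.$$

(c) *If the units are independent and $d_2\ge1/2$, take $b=1$, $\lambda=(m/\log m)^{1/2}$ and $k=\lceil\gamma^{-1}\log_2\lambda\rceil$. Then both conclusions of* (b) *hold with $(\log m/m)^{1/2}$ in place of $m^{-d}$.*

Together these give the exact rates.

**Corollary 2.1** *Assume* (B5) *and $d_\nu<1/2$; the latter always holds for $p=2$. With the supremum taken over* (B1)-(B3)*, for $m\ge m_0$,*

$$\inf_{\hat g\in\mathcal C_\nu}\sup E\|\hat g-g\|_\infty\asymp n^{-\gamma}+m^{-d_\nu}.$$

**Remark 2.2** For i.i.d. curves and $n\ge m^{1/(2\gamma)}$, the optimal rate in probability over all estimators is $(\log m/m)^{1/2}$. It is attained by taking a median of means of each $\alpha_l$ separately [14]. The lower bound is the usual Fano argument [21], with independent Gaussian multiples of disjoint bumps as errors. By Theorems 2.1 and 2.2(c), in this setting $\mathcal C_2$ contains a rate-optimal estimator if and only if $\gamma p(p-2)\ge p-1$. For $\gamma=1$ this reads $p\ge(3+\sqrt5)/2$.

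In the next theorem neither the function nor the error law changes with $m$, and the weights and thresholds may be chosen with knowledge of $g$.

**Theorem 2.3** *Let $\nu\in\{1,2\}$, assume* (B4)-(B5)*, and let $n=n(m)$ satisfy $nm^{-d_\nu/\gamma}\to\infty$. There are $g^*\in\mathcal G$ and a sequence of i.i.d. continuous error curves satisfying* (B2) *such that, almost surely, for all large $m$:*

(a) *if $g=g^*$, every $\hat g\in\mathcal S_\nu$ satisfies $\|\hat g-g\|_\infty\ge cm^{-d_\nu}(\log m)^{-3}$;*

(b) *if $g=0$, the same bound holds for every $S_kY_w$ with $w\in\mathcal W_\nu$ and $2^k\ge2m^{d_\nu/\gamma}$.*

**Remark 2.3** Take $p=2$, $\gamma=1$, $g=0$, $1/3<d<1/2$, $k=\lfloor d\log_2m\rfloor$, $n=8^k$ and $x_i=s_i=i/n$, with $\phi$ as in [6]. The curves in Theorem 2.3 vanish near $0$ and $1$, so $S_k\bar Y$ is exactly the estimator of [6]. All hypotheses of Theorem 2.4 of [6] hold, and that theorem asserts an error $O(m^{-d})$ almost surely. Part (b) with $\nu=1$ contradicts this. With $\nu=2$ it shows that no choice of weights gives the asserted rate when $d>2/5$. The gap in [6] is that the strong law (3.14) there, valid at each fixed point, is used uniformly over a growing design.

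The last theorem isolates the geometric fact behind $d_2$ for $p=2$.

**Theorem 2.4** *Let $1\le N\le m^2$, and let $X^{(1)},\ldots,X^{(m)}$ be i.i.d. in $\mathbb R^N$, with mean $\mu$ and coordinate variances at most one.*

(a) *With probability at least $3/4$, the convex hull of the sample contains a point $z$ with $|z-\mu|_\infty\le33N^{1/4}m^{-1/2}$.*

(b) *For some such law, with probability at least $3/4$, every point $z$ of the affine hull of the sample has $|z-\mu|_\infty\ge cN^{1/4}m^{-1/2}$, where $c>0$ is absolute.*

## 3 Proofs of the main results

Four lemmas are needed. The first contains the example. A rare group of observations balances the mean of coordinate $0$, and each member of the group carries a spike in some other coordinate. Giving the group too little weight spoils coordinate $0$, while giving it enough weight exposes a spike.

For $N\ge64$ and $0<q\le1$, let $U$ equal $0$ with probability $1-q$ and each of $1,\ldots,N$ with probability $q/N$. Put $H=(N/q)^{1/p}$, and let $Q(N,q)$ be the law of the vector $X\in\mathbb R^{N+1}$ with

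$$X_0=q^{-1/p}\big(q-I(U\ne0)\big),\qquad X_l=H\big(I(U=l)-q/N\big),\quad1\le l\le N. \tag{3.1}$$

An indicator $\xi$ with mean $\pi$ has $E|\xi-\pi|^p\le\pi$. Hence every coordinate of $X$ has mean zero and $p$th absolute moment at most one.

**Lemma 3.1** *Let $X^{(1)},\ldots,X^{(m)}$ be i.i.d. with law $Q(N,q)$, and suppose that $\kappa=mq\le N^{1/p}$. Put $X_w=\sum_jw_jX^{(j)}$, $a=q^{1-1/p}$ and $h=H/m$, so that $h/a=N^{1/p}/\kappa\ge1$. With probability at least $1-2e^{-\kappa/3}$,*

$$|X_w|_\infty\ge h/8\ \text{ for }w\in\mathcal W_1,\qquad|X_w|_\infty\ge a/8\ \text{ for all }w\in\mathcal W_2. \tag{3.2}$$

*Outside a further event of probability at most $1/48$, also $|X_w|_\infty\le3Wh$ for all $w\in\mathcal W_2$ with $\max_j|w_j|\le W/m$.*

*Proof* Note that $Hq/N=h\kappa/N\le h/8$. Let $A=\{j:U_j\ne0\}$. By the Chernoff bound, $1\le|A|\le2\kappa$ with probability at least $1-e^{-\kappa}-e^{-\kappa/3}$. We work on this event.

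For equal weights, a coordinate $l=U_j$ with $j\in A$ has $X_{w,l}\ge h-h/8$.

For general $w$, put $\omega=\sum_{j\in A}w_j$. If $\omega\le q/2$, then $X_{w,0}=q^{-1/p}(q-\omega)\ge a/2$. Suppose that $\omega>q/2$. The $U_j$ with $j\in A$ take at most $2\kappa$ values, so some $l\ge1$ has

$$\sum_{j:U_j=l}w_j>\frac q{4\kappa}=\frac1{4m}.$$

Then $X_{w,l}\ge h/4-h/8\ge a/8$, which proves (3.2).

The probability that some $l\ge1$ occurs three or more times is at most $N\binom m3(q/N)^3\le\kappa^3/(6N^2)\le1/48$. Otherwise, bounded weights give $|X_{w,0}|\le(1+2W)a$ and $|X_{w,l}|\le(2W+1/8)h$ for $l\ge1$. □

**Lemma 3.2** *Let $\xi_1,\ldots,\xi_b$ be centered variables with $\rho(t)\le D/t$. For $u\ge2$,*

$$E\max_{i\le b}|\xi_1+\cdots+\xi_i|^u\le C(u,D)\Big(b^{u/2}\max_j\|\xi_j\|_2^u+b\max_j\|\xi_j\|_u^u\Big).$$

This is the maximal inequality of Shao [22], whose exponential factors are bounded because $\sum_i\rho^{2/u}(2^i)<\infty$. One constant serves all sequences with $\rho(t)\le D/t$. Indeed, Shao's inequality applies to every stretch of consecutive indices, and independent finite sequences with this rate, placed end to end, keep the rate by the Csáki–Fischer theorem [20].

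**Lemma 3.3** *In Lemma* 3.2 *suppose also that $\|\xi_j\|_p\le1$. Then $\sum_{j\le b}\xi_j=Z'+Z''$, where*

$$|Z'|\le2b^{3/2},\qquad\|Z'\|_u\le C_ub^{1/2}\ \ (u\ge p),\qquad\|Z''\|_p\le Cb^{1/p}.$$

*Proof* Let $\xi_j'$ and $\xi_j''$ be the centered versions of $\xi_jI(|\xi_j|\le b^{1/p})$ and $\xi_jI(|\xi_j|>b^{1/p})$, and let $Z'$ and $Z''$ be their sums. We have $|\xi_j'|\le2b^{1/p}$, $E|\xi_j'|^2\le1$ and $E|\xi_j'|^u\le2^ub^{u/p-1}$. Also $E|\xi_j''|^2\le b^{2/p-1}$ and $E|\xi_j''|^p\le2^p$. Apply Lemma 3.2 to each sum. □

The next lemma combines the stopping argument of Hoffmann-Jørgensen [23] with the dyadic decomposition of Rademacher and Menshov.

**Lemma 3.4** *Let $\zeta_1,\ldots,\zeta_K$ satisfy $|\zeta_i|\le B$ and $\rho(1)\le r$, and put $M=\max_{u\le v}|\zeta_u+\cdots+\zeta_v|$. For $y>0$,*

$$P(M>2y+B)\le P(M>y)\big\{P(M>y)+r\lceil\log_2K\rceil\big\}.$$

*Proof* Let $M(i,i')$ be the same maximum over $i\le u\le v\le i'$, taken as zero for an empty range. On $\{M>y\}$ define

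$$\sigma=\min\{i:M(1,i)>y\},\qquad\tau=\max\{i:M(i,K)>y\}.$$

Since $M\le M(1,\sigma-1)+B+M(\sigma+1,K)$, the event $M>2y+B$ implies $\sigma<\tau$.

The pairs $i<i'$ are partitioned by the products $J\times J'$, where $J$ and $J'$ are the left and right halves of a dyadic interval. These intervals form $\lceil\log_2K\rceil$ generations. The event $\{\sigma\in J\}$ depends on indices up to $\max J$, and $\{\tau\in J'\}$ on later indices. Therefore

$$P(\sigma\in J,\tau\in J')\le P(\sigma\in J)P(\tau\in J')+r\big\{P(\sigma\in J)P(\tau\in J')\big\}^{1/2}.$$

The first terms sum to at most $P(M>y)^2$. By the Cauchy–Schwarz inequality, the second terms sum to at most $rP(M>y)$ in each generation. □

From now on, a function used as the argument of a fit stands for its vector of values at the design points. We use (2.4) in the form

$$\frac{\gamma}{d_1}=\frac{\gamma p+1}{p-1},\qquad\frac\gamma{d_2}=\frac{\gamma p}{p-1}+\frac1p. \tag{3.3}$$

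*Proof of Theorem 2.1* Let $N=\lceil m^{d_\nu/\gamma}\rceil$ and $q=\kappa/m$, where $\kappa=8$ if $\nu=1$ and $\kappa=N^{1/p}$ if $\nu=2$. Lemma 3.1 applies for large $m$. For $\nu=1$ we have $h=(Nm/8)^{1/p}/m$, and for $\nu=2$ we have $h=a=(N^{1/p}/m)^{1-1/p}$. In both cases (3.3) gives

$$h\asymp N^{-\gamma}\asymp m^{-d_\nu}.$$

Since $\kappa\ge8$, all conclusions of the lemma hold on an event $\Omega_0$ of probability at least $3/4$. On it, $|X_w|_\infty\ge h/8$ for every $w\in\mathcal W_\nu$.

Divide $[0,1]$ into $N+1$ equal intervals, and let $\chi_0,\ldots,\chi_N$ be the symmetric tents of height one on them. A function $v=\sum_lz_l\chi_l$ has $\|v\|_\infty=|z|_\infty$ and

$$|v(x)-v(y)|\le2|z|_\infty\min\{1,(N+1)|x-y|\}.$$

Hence

$$v\in\mathcal G\quad\text{whenever}\quad\|v\|_\infty\le r:=\tfrac12(N+1)^{-\gamma}. \tag{3.4}$$

Write $\hat g=T(Y_w)$ and $\Delta=\sup_{f\in\mathcal G}\|T(f)-f\|_\infty$. Some open subinterval of $[0,1]$ of length $1/(n+1)$ contains no design point. The tents of heights $\pm\frac12(n+1)^{-\gamma}$ on it belong to $\mathcal G$ and agree on the design. So $\Delta\ge\frac12(n+1)^{-\gamma}$.

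Put $\theta=\min\{1,r/(3Wh)\}$ and $\varepsilon=\theta h/16$. Then $\varepsilon\asymp m^{-d_\nu}$ and $\varepsilon\le r/2$.

Suppose first that $\Delta\ge\varepsilon$, so that $\Delta\ge c(n^{-\gamma}+m^{-d_\nu})$. Take zero errors. Then $Y_w=g$ whatever the weights are, and the claim follows from the definition of $\Delta$.

Suppose now that $\Delta<\varepsilon$, so that $\varepsilon\ge c(n^{-\gamma}+m^{-d_\nu})$. Take $g=0$ and $e^{(j)}=\theta\sum_lX_l^{(j)}\chi_l$, which satisfies (B2). Then $\hat g=T(v)$ with $v=\theta\sum_lX_{w,l}\chi_l$, and $\|v\|_\infty\ge2\varepsilon$ on $\Omega_0$.

Under (i), which includes the case $\nu=1$, we have $\|v\|_\infty\le3W\theta h\le r$ on $\Omega_0$. Thus $v\in\mathcal G$, and $\|T(v)\|_\infty\ge2\varepsilon-\Delta\ge\varepsilon$.

Under (ii), apply (3.4) to $rv/\|v\|_\infty$. This gives

$$\|T(v)-v\|_\infty\le\Delta\|v\|_\infty/r\le\|v\|_\infty/2,$$

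and again $\|T(v)\|_\infty\ge\varepsilon$. □

*Proof of Theorem 2.2* The kernel $2^k\sum_l\phi(2^kx-l)\phi(2^ks-l)$ has integral one in $s$, has bounded absolute integral, and vanishes for $|x-s|>R2^{-k}$. Also $|\tilde g(s)-g(x)|\le(|s-x|+C_0/n)^\gamma$ for $x\in[0,1]$. With $\xi_{jl}=\alpha_l(e^{(j)})$, every $w\in\mathcal W_2$ therefore satisfies

$$\|S_kY_w-g\|_\infty\le C\Big(2^{-k\gamma}+n^{-\gamma}+\max_l\Big|\sum_jw_j\xi_{jl}\Big|\Big). \tag{3.5}$$

Each $\alpha_l$ is a linear form whose coefficients have absolute sum at most $\int|\phi|$. So $|\alpha_l(g)|\le C$ and $\|\xi_{jl}\|_p\le C$. The number of indices $l$ is $N\le C2^k$, and $N\le Cm^{d/\gamma}$ in (a) and (b).

(a) Lemma 3.3 with $b=m$ gives

$$E\max_l\Big|\frac1m\sum_j\xi_{jl}\Big|\le C_uN^{1/u}m^{-1/2}+C(Nm)^{1/p}m^{-1}.$$

The first term is $O(m^{-d})$ for a large fixed $u$, because $d<1/2$. The second is $O(m^{-d})$ because $d\le d_1$.

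(b) Let $G_i$ be the event (2.2), and put $\pi_i=P(G_i^c)$ and $Z_{il}=\sum_{j\in I_i}\xi_{jl}$. Split $Z_{il}=Z_{il}'+Z_{il}''$ by Lemma 3.3. For large $m$,

$$|I_i||\alpha_l(g)|+|Z_{il}'|\le Cb^{3/2}\le\lambda/2.$$

Thus $|Z_{il}|\le2\lambda$ on $G_i$, and

$$\pi_i\le\sum_lP(|Z_{il}''|>\lambda/2)\le CNb\lambda^{-p}\le Cb\,m^{-dp/(p-1)}. \tag{3.6}$$

The last step uses $d/\gamma-p(1-d)\le-dp/(p-1)$, which is equivalent to $d\le d_2$.

We first bound the bias caused by trimming. Since $EZ_{il}=0$, Hölder's inequality and (3.6) give

$$|EZ_{il}I(G_i)|\le Cb^{3/2}\pi_i+Cb^{1/p}\pi_i^{1-1/p}\le Cb\,m^{-d}\big(b^{3/2}m^{-d/(p-1)}+1\big)\le Cb\,m^{-d}.$$

Summing over the blocks,

$$\sum_i|EZ_{il}I(G_i)|\le C\lambda. \tag{3.7}$$

Next fix $l$ and put $\zeta_i=Z_{il}I(G_i)-EZ_{il}I(G_i)$. Then $|\zeta_i|\le4\lambda$, and $E\zeta_i^2\le EZ_{il}^2\le Cb$ by Lemma 3.2. Each $\zeta_i$ depends only on the curves in $I_i$, so the subsequence with odd $i$ has mixing coefficients at most $D/(bt)$. Let $M$ be the maximum in Lemma 3.4 for this subsequence. Lemma 3.2 gives $EM^2\le Cm$, so $P(M>4\lambda)\le Cm^{2d-1}$. Iterating Lemma 3.4 with $B=4\lambda$, we get for every integer $J\ge1$

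$$P\big(M>4(2^J-1)\lambda\big)\le\big(Cm^{2d-1}+Db^{-1}\lceil\log_2m\rceil\big)^J\le m^{-cJ}.$$

The same holds for even $i$. Given $L>0$, choose $J$ large and take a union bound over $l$. With (3.7), this yields

$$P\Big(\max_l\Big|\sum_iZ_{il}I(G_i)\Big|>C_L\lambda\Big)\le C_Lm^{-L}. \tag{3.8}$$

It remains to count the discarded blocks. By (3.6), $\max_i\pi_i\to0$. Lemma 3.2, applied to $I(G_i^c)-\pi_i$, shows that more than $K/4$ blocks are discarded with probability $O(K^{-u/2})$ for every $u\ge2$. Here $K\ge m^{1/2}$ for large $m$. If at most $K/4$ blocks are discarded, at least $m/2$ units are kept. Since $\lambda/m=m^{-d}$, (3.8) gives

$$P\Big(\max_l\Big|\sum_jw_j^*\xi_{jl}\Big|>C_Lm^{-d}\Big)\le C_Lm^{-L}. \tag{3.9}$$

The almost sure bound follows from (3.5), (3.9) with $L=2$, and the Borel–Cantelli lemma. The maximum in (3.9) never exceeds $(2/m)\sum_{j,l}|\xi_{jl}|$, whose $L^2$ norm is at most $CN$. The Cauchy–Schwarz inequality with a large $L$ then gives the bound in expectation.

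(c) Now $N\le C\lambda^{1/\gamma}$, and $d_2\ge1/2$ means that $1/\gamma-p\le-p/(p-1)$. As in (3.6), $\pi_j\le CN\lambda^{-p}\le C\lambda^{-p/(p-1)}$. Hölder's inequality gives $|E\xi_{jl}I(G_j)|\le C/\lambda$.

The centered variables $\zeta_j$ are independent, bounded by $4\lambda$, and have bounded variances. By Bernstein's inequality, outside an event of probability $C_Lm^{-L}$, for all $l$ their sums are at most

$$C_L\big((m\log m)^{1/2}+\lambda\log m\big)=2C_Lm/\lambda$$

in absolute value. The discarded units are counted as before. Thus (3.9) holds with $1/\lambda$ in place of $m^{-d}$, and the proof ends as in (b). □

*Proof of Theorem 2.3* We place one copy of (3.1) at each wavelet level. For $k\ge k_0$, with $k_0$ a large constant, put

$$N_k=\lfloor2^kk^{-3}\rfloor,\qquad m_k=2^{k\gamma/d_\nu},\qquad q_k=\kappa_k/m_k,\qquad\delta_k=2^{-k\gamma}k^{-3},$$

where $\kappa_k=k^2$ if $\nu=1$ and $\kappa_k=N_k^{1/p}$ if $\nu=2$. For $k_0$ large, $N_k\ge64$ and $\kappa_k\le N_k^{1/p}$. By (3.3), also $q_k\le1$ and $\sum q_k<\infty$.

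In the interval $[\frac12+\frac1{k+1},\frac12+\frac1k]$ select $N_k+2$ wavelets of level $k$ whose supports are at distance at least $2^{-k}$ from each other and from the endpoints. Call them $\psi_k^*,\psi_k^0,\ldots,\psi_k^{N_k}$. Let the vectors $X^{(j,k)}$ be independent with laws $Q(N_k,q_k)$, and define

$$g^*=\sum_{k\ge k_0}\delta_k\psi_k^*,\qquad e^{(j)}=\frac1{\sup|\psi|}\sum_{k\ge k_0}\sum_{i=0}^{N_k}X_i^{(j,k)}\psi_k^i.$$

All supports are disjoint, so (B2) holds. The term $\delta_k\psi_k^*$ has Hölder constant at most $Ck^{-3}$, so $g^*\in\mathcal G$ for large $k_0$. Since $\sum q_k<\infty$, almost surely $|X^{(j,k)}|_\infty\le q_k^{1-1/p}$ for all large $k$. Hence $e^{(j)}$ is continuous.

Given $m$, choose $k$ with $m_{k-1}<m\le m_k$. Then $m^{d_\nu/\gamma}\le2^k<2m^{d_\nu/\gamma}$. Lemma 3.1 applies at level $k$ with $\kappa=mq_k\in[c\kappa_k,\kappa_k]$. Its failure probabilities are summable in $m$, because $\kappa\ge c(\log m)^2$. By (3.3),

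$$h\ge\frac{(N_km_k/k^2)^{1/p}}{m_k}\ge c2^{-k\gamma}k^{-5/p}\quad(\nu=1),$$

$$a=\Big(\frac{N_k^{1/p}}{m_k}\Big)^{1-1/p}\ge c2^{-k\gamma}k^{-3/p}\quad(\nu=2).$$

Both bounds are of larger order than $\delta_k$. So almost surely, for all large $m$ and all $w\in\mathcal W_\nu$, the function $\sum_jw_je^{(j)}$ has a coefficient of absolute value at least $6\delta_k$ on some $\psi_k^i$.

Discretization changes these coefficients little. Let $\psi_{kl}$ be a selected wavelet and put $f=g+\sum_jw_je^{(j)}$, with $g=g^*$ or $g=0$. Within distance $2^{-k}$ of the support of $\psi_{kl}$, we have $f=u\psi_{kl}$ for a number $u$. Since $2^k/n\to0$, on that support $|\tilde Y_w-f|\le C|u|2^k/n$. Hence, for large $m$,

$$|u|/2\le|\beta_{kl}(\tilde Y_w)|\le3|u|/2. \tag{3.10}$$

Let $g=g^*$ and $\hat g\in\mathcal S_\nu$. If $t_k\ge3\delta_k/2$, then (2.3) and (3.10) set the coefficient of $\psi_k^*$ to zero, whereas its true value is $\delta_k$. If $t_k<3\delta_k/2$, the estimated coefficient of some $\psi_k^i$ has absolute value at least $3\delta_k-t_k\ge\delta_k$, whereas its true value is zero. In either case orthogonality gives $|\beta_{kl}(\hat g-g)|\ge\delta_k$ for a wavelet supported in $[0,1]$. Therefore

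$$\|\hat g-g\|_\infty\ge\frac{\delta_k}{\int|\psi|}\ge cm^{-d_\nu}(\log m)^{-3}.$$

This proves (a). In (b), the level of the linear estimator exceeds the present $k$. Hence $t_k=0$, and the second case applies. □

*Proof of Theorem 2.4* (a) Assume that $\mu=0$. Put $\lambda=4N^{1/4}m^{1/2}$ and $G_j=\{|X^{(j)}|_\infty\le\lambda\}$. Then $P(G_j^c)\le N/\lambda^2\le1/16$. By Markov's inequality, at least $m/2$ of the $G_j$ occur with probability at least $7/8$. By the Cauchy–Schwarz inequality,

$$|EX_l^{(j)}I(G_j)|\le N^{1/2}/\lambda=\tfrac14N^{1/4}m^{-1/2}.$$

The centered versions of $X_l^{(j)}I(G_j)$ are bounded by $2\lambda$ and have variances at most one. By Bennett's inequality, their sum over $j$ exceeds $4\lambda$ in absolute value with probability at most

$$2\Big(\frac{em}{8\lambda^2}\Big)^2=\frac2N\Big(\frac e{128}\Big)^2.$$

Take a union bound over $l$. With probability at least $3/4$, the average of the kept vectors has maximum norm at most $8\lambda/m+\frac12N^{1/4}m^{-1/2}\le33N^{1/4}m^{-1/2}$.

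(b) For $N\ge65$, take $p=2$ and the law $Q(N-1,q)$ with $q=(N-1)^{1/2}/m$. Then $\kappa\ge8$ and $a=(N-1)^{1/4}m^{-1/2}$, and (3.2) gives the claim. For $N\le64$, let one coordinate be $X_0$ from (3.1) with $p=2$ and $q=1/(4m)$, and let the others vanish. With probability at least $3/4$, that coordinate equals $\frac12m^{-1/2}$ in every observation, and hence on the whole affine hull. □

## 4 Conclusion and discussion

When only pointwise moments are bounded, the way the units are averaged limits the uniform accuracy in model (1.1). For Lipschitz functions and two moments, the exact exponent is $1/3$ for fits through the sample means and $2/5$ for the reweighted class $\mathcal C_2$. The lower bounds use independent curves, and the upper bounds hold under the mixing conditions of [6]. Weak dependence between units therefore changes neither exponent. For i.i.d. curves, the exponent $1/2$ is reached, up to a logarithm, by treating each location separately, so that a curve can be ignored at one location and used at another.

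Some cases remain outside these results. Theorem 2.1 does not cover unbounded weights followed by a fit that is not scale equivariant, although Theorem 2.3 covers wavelet thresholding with such weights up to a logarithm. When $d_2\ge1/2$, we obtain the rate $(\log m/m)^{1/2}$ only for independent units, and every exponent below $1/2$ for mixing units. Finally, the trimmed estimator is tuned with $p$ and $\gamma$, and we have not studied adaptation to them.
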